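\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}

\title{The Order of a Recurrent Equilibrium Network:\\ How Many States Does Guaranteed Contraction Cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many states a recurrent equilibrium network (REN) needs in order to model a contracting system with $n$ states. For a stable linear system, $n$ are enough. For nonlinear systems, the known universality theorem uses more and more states as the accuracy improves. We show that a fixed number of states and a fixed Lipschitz bound always suffice, but that this number cannot be bounded in terms of $n$. For a generic system with $m$ inputs that contracts at rate $\alpha$ in the maximum norm, it lies between $m\lfloor\kappa\rfloor$ and $m\lfloor\kappa\rfloor+n\lceil\kappa\rceil$, where $\kappa=\log n/(2\log(1/\alpha))$ is assumed non-integer. The model order is therefore proportional to the \emph{time constant} of the system. A generic two-state, single-input system with $\alpha=0.999$ needs at least 346 states, whatever the number of neurons, the activation function and the prescribed Lipschitz bound. We also give a planar piecewise-affine system for which, at fixed accuracy, too few states force the certified Lipschitz bound to be exponential in the time constant.
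\end{abstract}

\section{Introduction}
Recurrent equilibrium networks, introduced by Revay, Wang and Manchester \cite{ren}, are nonlinear state-space models that can be trained without constraints while remaining contracting and Lipschitz. A user must choose two sizes: the number of neurons and the number of states. It is natural to expect that the first should reflect the complexity of the nonlinearity and the second the order of the system. This is correct for stable linear systems, by Lyapunov's theorem.

However, the definition of contraction in \cite{ren} only asks that trajectories approach each other exponentially, whereas a REN contracts at \emph{every step} in a \emph{constant quadratic} metric. A REN is free to choose nonlinear coordinates, add states, and decode them through an arbitrarily large network. To our knowledge, it has not been asked how many states this takes. We obtain the following answers.
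\begin{enumerate}
\item The number is \emph{finite}. Every Lipschitz contracting system with bounded inputs can be approximated to any accuracy, for all time, by RENs with a fixed number of states and a fixed Lipschitz bound.
\item The number is generically \emph{proportional to the time constant}. For systems contracting in the maximum norm we give upper and lower bounds whose ratio is at most $1+2n/m$ once $\kappa>1$. The lower bound, which already applies to $n=2$, is our main result.
\item The obstruction is \emph{visible at fixed accuracy}. For an explicit planar piecewise-affine system, the certified gain needed with $N$ states is exponential in the time constant, while with $20N$ states it is at most linear.
\end{enumerate}

\subsection{Universality and Model Order}
It was proved in \cite{youla} that RENs approximate all contracting and Lipschitz systems. That proof passes through the finite-memory approximation of Boyd and Chua \cite{boyd}, so the number of states grows with the accuracy, and the certified gain is not controlled. Reduction of the order of a given REN, preserving its certificate, is studied in \cite{shakib}.

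For static maps, Goujon \cite{goujon} and Murari, Furuya and Sch\"onlieb \cite{murari} have recently shown that certified 1-Lipschitz networks are dense among vector-valued 1-Lipschitz maps. We use this in our upper bounds. Our lower bounds show that a dynamic obstruction remains even when every static nonlinearity is available.

\subsection{Quadratic and Non-Euclidean Certificates}
Many systems are naturally contracting in a non-Euclidean norm \cite{davydov}. For switched linear systems, Ando and Shih \cite{ando} showed that a common quadratic Lyapunov function can overestimate the decay rate by a factor of $\sqrt n$. The same factor drives our lower bound. Their result concerns a fixed linear realization, and gives no bound for models with extra states and nonlinear coordinates.

It is also well known that this conservatism can be removed by looking several steps ahead \cite{aeyels} or by letting the certificate depend on a finite input history \cite{lee}. Our upper bound is a realization of that idea. The lower bound says that, generically, no nonlinear encoding is more compact than the input history itself.

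\subsection{Structure of this Paper}
Section~\ref{sec:problem} defines the REN order of a system. Sections~\ref{sec:upper} and \ref{sec:lower} give the upper and lower bounds, and Section~\ref{sec:example} treats fixed accuracy. Proofs are in the Appendix.

\subsection{Notation}
We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $|z|_P^2=z^\top Pz$. Components of a vector carry superscripts, $\one$ is the vector of ones, $s_+=\max(s,0)$ and $s_-=\max(-s,0)$. The prefix $\Delta$ denotes the difference between two solutions, and $z^+$ is the successor of $z$. Measure means Lebesgue measure, written $\vol$. Inputs take values in $\U=[0,1]^m$.

\section{The REN Order of a System}\label{sec:problem}
The systems to be modelled are
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t),\qquad y_t=x_t,\qquad x_0=0,
\end{equation}
with $f:\R^n\times\U\to\R^n$ Lipschitz. As in \cite{ren}, $f$ is \emph{contracting} with rate $\alpha\in(0,1)$ and overshoot $K$ if $|\Delta x_t|\le K\alpha^t|\Delta x_0|$ for any two initial states and any common input.

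A REN with $N$ states has the form
\begin{align*}
z_{t+1}&=Az_t+B_1w_t+B_2u_t+b_z,\\
v_t&=C_1z_t+D_{11}w_t+D_{12}u_t+b_v,\quad w_t=\sigma(v_t),\\
\hat y_t&=C_2z_t+D_{21}w_t+D_{22}u_t+b_y,
\end{align*}
where $z_t\in\R^N$ and $\sigma$ acts elementwise with slopes in $[0,1]$. It is \emph{acyclic} if $D_{11}$ is strictly lower triangular. We never restrict the dimension of $w_t$.

\begin{definition}
Let $\gamma>0$ and $\bar\alpha\in(0,1]$. A REN is a \emph{$(\gamma,\bar\alpha)$-REN} if, for some $P\succ0$ and some diagonal $\Lambda\succ0$,
\begin{equation}\label{eq:lmi}
\begin{split}
&\bar\alpha^2|\Delta z|_P^2+\gamma^2|\Delta u|^2-|\Delta z^+|_P^2-|\Delta\hat y|^2\\
&\qquad-2\Delta w^\top\Lambda(\Delta v-\Delta w)
\end{split}
\end{equation}
is a positive-definite quadratic form in $(\Delta z,\Delta w,\Delta u)$.
\end{definition}

Up to scaling, this is the condition of \cite[Thm.~1]{ren} for Lipschitz bound $\gamma$ and contraction rate below $\bar\alpha$. The choice $\bar\alpha=1$ prescribes no rate. Every contracting REN of \cite{ren} satisfies it for some $\gamma$, by the proof of \cite[Thm.~2]{ren}. Since $\Delta w^\top\Lambda(\Delta v-\Delta w)\ge0$ along solutions, it implies
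\begin{equation}\label{eq:diss}
|\Delta z_{t+1}|_P^2+|\Delta\hat y_t|^2\le\bar\alpha^2|\Delta z_t|_P^2+\gamma^2|\Delta u_t|^2 .
\end{equation}

A REN is \emph{$\varepsilon$-accurate up to time $H$} if, from some initial state, $|\hat y_t-y_t|\le\varepsilon$ for all inputs and all $t\le H$.

\begin{definition}
The \emph{REN order} $\ord_{\bar\alpha}(f)$ is the least $N$ for which there is a $\gamma<\infty$ such that, for every $\varepsilon>0$, some $(\gamma,\bar\alpha)$-REN with at most $N$ states is $\varepsilon$-accurate for all time.
\end{definition}

Thus the Lipschitz bound may be as large as we wish, but it is prescribed before training, as in \cite{ren}. In particular, any contracting REN that represents \eqref{eq:sys} exactly has at least $\ord_1(f)$ states.

\section{A Fixed Number of States Suffices}\label{sec:upper}
The following lemma converts a dissipation inequality into a REN without adding states.

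\begin{lemma}\label{lem:net}
Let $\mathbb{Z}\subset\R^N$ be compact. Suppose a map $(z,u)\mapsto(z^+,y)$ from $\mathbb Z\times\U$ to $\mathbb Z\times\R^n$ satisfies
\begin{equation}\label{eq:static}
|\Delta z^+|^2+|\Delta y|^2\le\beta^2|\Delta z|^2+\gamma_0^2|\Delta u|^2
\end{equation}
with $0<\beta<\bar\alpha$ and $\gamma_0>0$. Then, for every $\varepsilon>0$, an acyclic ReLU $(\gamma_0\bar\alpha/\beta,\bar\alpha)$-REN with $N$ states reproduces the outputs of this system within $\varepsilon$ for all time.
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $f$ be contracting with rate $\alpha<\bar\alpha$ and overshoot $K$, and let $k\ge1$ be an integer with $K\alpha^k<\bar\alpha^k$. Then
\[
\ord_{\bar\alpha}(f)\le m(k-1)+nk,
\]
and acyclic ReLU RENs suffice.
\end{theorem}

Both are proved in Appendix~\ref{app:upper}. The model keeps the last $k$ states and $k-1$ inputs, and computes each new state from the \emph{oldest} stored one. The overshoot is then paid once every $k$ steps.

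\section{The Order Grows with the Time Constant}\label{sec:lower}
Let $\Cc_\alpha$ be the set of maps $f:\R^n\times\U\to\R^n$ with
\begin{equation}\label{eq:class}
|f(x,u)-f(x',u')|_\infty\le\alpha|x-x'|_\infty+|u-u'|_\infty .
\end{equation}
These are contracting with overshoot $\sqrt n$, and their incremental $\ell^2$ gain is at most $\sqrt n/(1-\alpha)$. With locally uniform convergence, $\Cc_\alpha$ is completely metrizable. A property is \emph{generic} if it holds on a countable intersection of open dense sets.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $m\ge1$, $0<\alpha<\bar\alpha\le1$, and
\[
\kappa=\frac{\log n}{2\log(\bar\alpha/\alpha)} .
\]
\begin{enumerate}
\item Fix $N<m(\lceil\kappa\rceil-1)$ and any $\gamma<\infty$. For each $f$ in an open dense subset of $\Cc_\alpha$, there are $\varepsilon>0$ and $H<\infty$ such that no $(\gamma,\bar\alpha)$-REN with at most $N$ states is $\varepsilon$-accurate up to time $H$.
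\item If $\kappa$ is not an integer, a generic $f\in\Cc_\alpha$ satisfies
\begin{equation}\label{eq:main}
m\lfloor\kappa\rfloor\le\ord_{\bar\alpha}(f)\le m\lfloor\kappa\rfloor+n\lceil\kappa\rceil .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{example}
Take $n=2$, $m=1$ and $\bar\alpha=1$. The generic REN order is between 34 and 104 for $\alpha=0.99$, and between 346 and 1040 for $\alpha=0.999$. For $n=1$, Theorem~\ref{thm:upper} shows that one state suffices for every $\alpha$.
\end{example}

\begin{remark}
The cost comes from the certificate. The piecewise-affine maps with components
\[
\min_j\{f^i(x_j,u_j)+\alpha|x-x_j|_\infty+|u-u_j|_\infty\},
\]
for finite sets of points $(x_j,u_j)$, belong to $\Cc_\alpha$ and converge to $f$ as the points become dense. They give ReLU recurrent models with only $n$ states that are contracting, have bounded gain, and are accurate for all time. Being dense, such maps also occur among the systems in part 1) of the theorem.
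\end{remark}

\begin{remark}
Our lower bounds use only \eqref{eq:diss}. They therefore apply to any architecture whose Lipschitz bound is certified by a constant quadratic storage function, for instance that of \cite{r2dn}. They cannot be avoided by using richer multipliers for the activation function.
\end{remark}

The rest of this section sets out the argument, which is completed in Appendices~\ref{app:lemmas}--\ref{app:main}.

\subsection{Euclidean Realizations}
Let $X_t(\omega)$ be the state of the system after the input history $\omega\in\U^t$.

\begin{definition}
A \emph{Euclidean realization} of dimension $N$ is a sequence of Lipschitz maps $Z_t:\U^t\to\R^N$ such that, for all $\omega,\omega'\in\U^t$ and $u\in\U$,
\begin{align}
|X_t(\omega)-X_t(\omega')|&\le|Z_t(\omega)-Z_t(\omega')|,\label{eq:R1}\\
|Z_{t+1}(\omega,u)-Z_{t+1}(\omega',u)|&\le\bar\alpha|Z_t(\omega)-Z_t(\omega')|.\label{eq:R2}
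\end{align}
\end{definition}

\begin{lemma}\label{lem:limit}
Fix $N$ and $\gamma$. Suppose that for all $\varepsilon>0$ and $H<\infty$ some $(\gamma,\bar\alpha)$-REN with at most $N$ states is $\varepsilon$-accurate up to time $H$. Then the system has a Euclidean realization of dimension $N$.
\end{lemma}

\subsection{A System with Hidden Reflections}\label{sec:construction}
We construct a system in which an arbitrarily small change of any input component can reverse the sign of any chosen components of a state perturbation. Such behaviour is in the spirit of the Lipschitz functions with maximal subdifferentials studied in \cite{borwein}.

Fix $\theta\in(0,1)$ and numbers $\eta_j>0$ with $\prod_{j\ge1}(1+\eta_j)=1/\theta$. Let $h_j:\R\to[0,\infty)$ be a continuous sawtooth of period one that rises with slope $\eta_j$ and falls with slope $-2$. Choose a finite set $O_j\subset\R$ such that, for every real $\xi$, some $o\in O_j$ places $\xi-o$ inside an open falling interval.

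Enumerate the open subintervals of $(0,1)$ with rational endpoints as $V_1,V_2,\ldots$, and put $\ell_0=1$. For $j=1,2,\ldots$:
\begin{enumerate}
\item Choose a closed interval $E_j\subset V_j$, of length in $(0,\ell_{j-1}/4]$, containing no endpoint of an earlier $E_i$.
\item Divide $E_j$ into equal subintervals labelled by the pairs $(e,o)\in\{\pm1\}^n\times O_j^n$. Call their middle thirds \emph{cores}, and let $\ell_j$ be the length of a core.
\item Choose $d_j>0$ with $d_j\max h_j<\eta_j\ell_j$.
\end{enumerate}
Define $g_{j,a}:\R^n\to\R^n$ to be the identity if $a\notin E_j$. If $a$ lies in the subinterval $I$ labelled $(e,o)$, then $g_{j,a}$ fixes the components with $e^i=1$, and maps the others by
\[
\xi^i\mapsto\xi^i+\min\{d_jh_j(\xi^i/d_j-o^i),\ \eta_j\dist(a,\partial I)\}.
\]
Each component of $g_{j,a}$ has slopes in $\{1,1+\eta_j,-1\}$, is $\eta_j$-Lipschitz in $a$, and moves points by at most $\eta_j$. Set
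\[
\psi^J_a=\theta\,g_{1,a}\circ\cdots\circ g_{J,a},\qquad\psi_a=\lim_{J\to\infty}\psi_a^J .
\]
Each $\psi^J_a$ acts componentwise, with slopes of modulus in $[\theta,1]$. It is 1-Lipschitz in $a$ in the maximum norm, and it maps the cube $[-1,1]^n$ into itself because $\theta(1+\sum\eta_j)\le1$. The limit is uniform, since $|\psi_a^J-\psi_a^{J-1}|_\infty\le\eta_J$. We have $\psi_a=\psi_a^J$ for $a$ in
\[
G_J=[0,1]\setminus\textstyle\bigcup_{j>J}E_j ,
\]
and the sets $G_J$ increase to a set of full measure.

\begin{lemma}\label{lem:flip}
Let $a_0\in G_J\cap(0,1)$, $\delta>0$ and $e\in\{\pm1\}^n$. There are $j>J$ with $\eta_j\le\delta$, and a finite set of values $a\in(0,1)$ with $|a-a_0|<\delta$, such that:
\begin{enumerate}
\item $\psi_a=\psi_a^J\circ g_{j,a}$ for each of these values;
\item for every $\xi\in\R^n$, one of these values makes $g_{j,a}$ affine near $\xi$ with Jacobian $\diag(e)$.
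\end{enumerate}
\end{lemma}

Next take open intervals $W_0,\ldots,W_n$ with disjoint closures in $(0,1)$. For $x\in[-1,1]^n$ put $\phi(x,0)=0$, $\phi(x,1)=\one$, and
\[
\phi(x,a)=\begin{cases}x,&a\in W_0,\\ x^i\one,&a\in W_i,\ i\ge1,\end{cases}
\]
interpolating linearly in $a$ across the gaps. Our system is
\begin{equation}\label{eq:wild}
f_\star(x,u)=\alpha\,\psi_{u^m}\circ\cdots\circ\psi_{u^1}\bigl(\phi(x,u^1)\bigr),
\end{equation}
extended to $\R^n$ by first clipping $x$ to the cube. It is $\alpha$-Lipschitz in $x$ in the maximum norm, Lipschitz in $u$, and takes values in $[-\alpha,\alpha]^n$.

\begin{proposition}\label{prop:key}
Suppose the integer $T\ge1$ satisfies
\begin{equation}\label{eq:lambda}
\lambda:=\sqrt n\,(\theta^m\alpha/\bar\alpha)^T>1 .
\end{equation}
Then $f_\star$, started from any initial state, has no Euclidean realization of dimension $N<mT$.
\end{proposition}

The idea is as follows. With fewer than $mT$ states, a model cannot record $T$ consecutive inputs. Some input component can therefore be varied, and compensated by later ones, without changing the final model state. Along this variation the system applies every sign pattern to a perturbation proportional to $\one$. The quadratic certificate at the final state must accommodate all of these at once, and an ellipsoid containing a cube extends $\sqrt n$ times as far in some coordinate. The map $\phi$ then copies that coordinate to all the others, and the argument repeats. Each repetition multiplies the sensitivity of the output to the model state by $\lambda$, which eventually violates \eqref{eq:R1}.

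\section{States versus Gain at Fixed Accuracy}\label{sec:example}
The system \eqref{eq:wild} has detail at all scales, and Theorem~\ref{thm:main} does not quantify the error $\varepsilon$. We now give a system with finitely many affine pieces and explicit constants. Write $\tau=1/\log(1/\alpha)$ for the time constant.

Let $N\ge3$, $M=20N$ and $p_j=(1,j/M)$ for $j=1,\ldots,M$. The \emph{star} is the union of the \emph{legs} $\{rp_j:0\le r\le1\}$. At any $x\in\R^2$, at most one of the numbers
\[
r_j(x)=\bigl(\min(x^1,1)-2|Mx^2-jx^1|\bigr)_+
\]
is nonzero, and $R(x)=\sum_jr_j(x)p_j$ is a retraction onto the star. For $s\in[-1,1]$ we define maps $\mu^s_{ij}$ of the star into itself. If $i\ne j$, then $\mu_{ij}^s$ fixes all legs except the $i$th, and
\[
\mu_{ij}^s(rp_i)=\min(r,s_+)p_i+\min(r,s_-)p_j .
\]
If $i=j$, then $\mu^s_{ii}(rp_l)=\min(r,s_+)p_l+s_-p_i$ for all $l$. Every $\mu_{ij}^1$ is the identity.

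Divide $\U=[0,1]$ into $M^2$ equal intervals labelled $(i,j)$. As $u$ crosses one of them, let $s$ move at constant speed from $1$ to $-1$ and back, and put
\begin{equation}\label{eq:star}
f(x,u)=\alpha\,\mu^s_{ij}(R(x)).
\end{equation}
This map is continuous and piecewise affine. Its number of pieces is polynomial in $N$ and independent of $\alpha$.

\begin{theorem}\label{thm:star}
Let $\tau\ge1$. The two-state, single-input system \eqref{eq:star} is contracting with rate $\alpha$ and overshoot $240N$. Furthermore:
\begin{enumerate}
\item Any $(\gamma,1)$-REN with at most $N$ states that is $\frac1{180N}$-accurate up to time $\tau$ has
\[
\gamma\ge\frac1{400N}\exp\Bigl(\frac{\tau}{288N^2}\Bigr).
\]
\item If $\tau>288N^2$, then $\ord_1(f)>N$. In particular, no contracting REN with $N$ states represents it exactly.
\item With $20N$ states, every accuracy can be achieved for all time with $\gamma\le CN^2\tau$, where $C$ is an absolute constant.
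\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:star}, uses the Borsuk--Ulam theorem to find different input sequences that lead to the same model state.

\section{Conclusions}
Every Lipschitz contracting system with bounded inputs has a finite REN order. For systems contracting in the maximum norm, in any fixed dimension $n\ge2$, that order is generically proportional to the number of inputs times the time constant. Additional neurons cannot substitute for these states.

Two questions remain open. The bounds in \eqref{eq:main} are far apart when $n$ is much larger than $m$. Also, we have not determined the number of states needed if $\gamma$ may diverge as $\varepsilon\to0$, although Theorem~\ref{thm:star} shows that saving states in this way can require an exponentially large gain.

\appendix
\subsection{Proofs of Lemma~\ref{lem:net} and Theorem~\ref{thm:upper}}\label{app:upper}
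\emph{Lemma~\ref{lem:net}.} We use \cite[Thm.~1]{goujon}: a map between Euclidean spaces that is 1-Lipschitz on a compact set can be approximated uniformly on that set by feedforward ReLU networks whose weight matrices all have spectral norm at most one.

By \eqref{eq:static}, this applies to $(\beta z,\gamma_0u)\mapsto(z^+,y)$. Let $\mathcal N$ be such a network with error at most $(1-\beta)\varepsilon$. Then $(\hat z^+,\hat y)=\mathcal N(\beta\hat z,\gamma_0u)$ is an acyclic REN, which we start at $\hat z_0=z_0$. As $\mathcal N$ is globally 1-Lipschitz, both $|\hat z_{t+1}-z_{t+1}|$ and $|\hat y_t-y_t|$ are at most $\beta|\hat z_t-z_t|+(1-\beta)\varepsilon$. By induction they are at most $\varepsilon$.

It remains to check \eqref{eq:lmi}. Let $w_1,\ldots,w_L$ be the hidden layers and $w_0=(\beta\hat z,\gamma_0u)$. Take $P=I$, $\gamma=\gamma_0\bar\alpha/\beta$, and $\Lambda=\lambda_lI$ on layer $l$, where
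\[
(\bar\alpha/\beta)^2=\lambda_0>\lambda_1>\cdots>\lambda_{L+1}=1 .
\]
Since $|\Delta v_l|\le|\Delta w_{l-1}|$,
\[
-2\Delta w_l^\top(\Delta v_l-\Delta w_l)\ge|\Delta w_l|^2-|\Delta w_{l-1}|^2 .
\]
Also $|\Delta\hat z^+|^2+|\Delta\hat y|^2\le|\Delta w_L|^2$. Hence \eqref{eq:lmi} is at least $\sum_{l=0}^L(\lambda_l-\lambda_{l+1})|\Delta w_l|^2$, which is positive definite.

\emph{Theorem~\ref{thm:upper}.} Comparing the solutions started from zero at consecutive times gives $|x_t|\le K\max_u|f(0,u)|/(1-\alpha)$. So the closure $\mathbb X$ of the reachable set is compact and invariant.

Add a reset input $u^\circ=-\one$, with $f(x,u^\circ)=0$, and put $\U^\circ=\U\cup\{u^\circ\}$. Setting $x_t=0$ and $u_t=u^\circ$ for $t<0$ extends every solution to negative times. The $k$-step transition map $F$ is Lipschitz on $\mathbb X\times(\U^\circ)^k$, and $K\alpha^k$-Lipschitz in its first argument.

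On $\mathbb X^k\times(\U^\circ)^{k-1}$, with state $(p_0,\ldots,p_{k-1},q_1,\ldots,q_{k-1})$ and the convention $q_0=u$, consider
\begin{gather*}
p_0^+=F(p_{k-1};q_{k-1},\ldots,q_0),\qquad y=p_0,\\
p_j^+=p_{j-1},\qquad q_j^+=q_{j-1}\qquad(1\le j<k).
\end{gather*}
Then $p_j=x_{t-j}$, $q_j=u_{t-j}$ is a solution, so this system realizes \eqref{eq:sys}.

Choose $K^{1/k}\alpha<\mu<\beta<\bar\alpha$. By Young's inequality there is a $C>0$ with
\[
|\Delta p_0^+|^2\le\mu^{2k}|\Delta p_{k-1}|^2+C\textstyle\sum_{j=0}^{k-1}|\Delta q_j|^2 .
\]
Put $d=\beta^2-\mu^2$, $C'=C/(d\mu^{2k})$ and
\[
V=\textstyle\sum_{j=0}^{k-1}\mu^{2j}|\Delta p_j|^2+C'\sum_{j=1}^{k-1}\mu^{2j}|\Delta q_j|^2 .
\]
Then
\begin{align*}
V^+&\le\mu^2V+C\textstyle\sum_{j=1}^{k-1}|\Delta q_j|^2+(C+C')|\Delta u|^2\\
&\le\beta^2V-d|\Delta y|^2+(C+C')|\Delta u|^2 .
\end{align*}
In coordinates where $V/d=|\Delta z|^2$ this is \eqref{eq:static}, and Lemma~\ref{lem:net} applies.

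\subsection{Proofs of Lemmas~\ref{lem:limit} and \ref{lem:flip}}\label{app:lemmas}
\emph{Lemma~\ref{lem:limit}.} Take a sequence of RENs with $\varepsilon\to0$ and $H\to\infty$. For each of them consider the maps $\omega\mapsto P^{1/2}(z_t(\omega)-z_t(0))$, padded with zeros to take values in $\R^N$. By \eqref{eq:diss} they are $\gamma$-Lipschitz, satisfy \eqref{eq:R2}, and satisfy \eqref{eq:R1} up to an additive error $2\varepsilon$ for $t\le H$. They vanish at $\omega=0$. The Arzel\`a--Ascoli theorem and a diagonal argument give a subsequence converging for every $t$, and its limit is a Euclidean realization.

\emph{Lemma~\ref{lem:flip}.} Choose $J'\ge J$ so that $\eta_j\le\delta$ and $\vol E_j<\delta/2$ for all $j>J'$. The closed set $\bigcup_{J<j\le J'}E_j$ misses $a_0$, and hence misses an open interval $V\subset(a_0-\delta/2,a_0+\delta/2)$ around $a_0$. This interval contains infinitely many of the $E_i$. Pick one with $i>J$, and let $j>J$ be the least index with $E_j\supset E_i$.

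Since $E_j$ meets $V$, we have $j>J'$, so all points of $E_j$ are within distance less than $\delta$ of $a_0$. By construction, $E_j$ is either contained in or disjoint from each earlier interval. By minimality it is disjoint from $E_{J+1},\ldots,E_{j-1}$.

The later intervals have total length less than $\ell_j$, so each core of $E_j$ contains a point $a$ outside all of them. At such a point 1) holds. Take one from each core labelled $(e,o)$, $o\in O_j^n$. On a core, the minimum defining $g_{j,a}$ is attained by the sawtooth, so 2) follows from the choice of $O_j$.

\subsection{Proof of Proposition~\ref{prop:key}}\label{app:key}
We use standard facts about a Lipschitz map between Euclidean spaces \cite{evans}. It is differentiable almost everywhere. If both spaces have dimension $d$ and the Lipschitz constant is $L$, it increases measure by at most $L^d$, and it sends the set where its Jacobian determinant vanishes to a null set.

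We also use Browder's theorem \cite{browder}. Let $A$ be a compact interval, $B$ a closed Euclidean ball, and $\Phi:A\times B\to B$ continuous. Then $\{(a,b):\Phi(a,b)=b\}$ has a connected subset that projects onto $A$.

Suppose that a Euclidean realization with $N<mT$ exists. Say that $\Gamma>0$ is \emph{attained} if there are $t\ge1$, an index $i$, an affine map $\omega:(0,1)\to\U^t$, and a set $S\subset(0,1)$ of positive measure on which the following derivatives exist and satisfy
\begin{equation}\label{eq:attained}
\Bigl|\frac{d}{ds}X_t^i(\omega(s))\Bigr|>\Gamma\Bigl|\frac d{ds}Z_t(\omega(s))\Bigr| .
\end{equation}
By \eqref{eq:R1}, every attained number is less than one. Some number is attained, since the Lipschitz map $X_1$ moves from $0$ to $\alpha\theta^m\one$ along $\omega(s)=(s,0,\ldots,0)$. As $\lambda>1$, there is an attained $\Gamma$ such that $\lambda\Gamma$ is \emph{not} attained. Fix it, together with $t,i,\omega,S$. We will derive a contradiction.

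\emph{Step 1: Extending the history.} Append $T$ inputs to $\omega(s)$. The first has $u^1\in W_i$, the rest have $u^1\in W_0$, and all other components lie in $(0,1)$. List their $Q=mT$ components in the order in which they act in \eqref{eq:wild}. The resulting vector $w$ ranges over an open box $\mathcal W\subset\R^Q$.

Write $X(s,w)$ and $Z(s,w)$ for the values of $X_{t+T}$ and $Z_{t+T}$, and put $\chi(s)=X_t^i(\omega(s))$. Then $X=\xi_Q$, where
\begin{equation}\label{eq:rec}
\xi_0=\chi(s)\one,\qquad\xi_l=\alpha_l\,\psi_{w^l}(\xi_{l-1}),
\end{equation}
with $\alpha_l=\alpha$ if $m$ divides $l$ and $\alpha_l=1$ otherwise. For $s\in S$ we have $\chi'(s)\neq0$. By \eqref{eq:R2} and \eqref{eq:attained},
\begin{equation}\label{eq:small}
\Gamma\,|\partial_sZ(s,w)|<\bar\alpha^T|\chi'(s)|\qquad(s\in S)
\end{equation}
wherever this partial derivative exists.

\emph{Step 2: An input that is not recorded.} Let $r\ge0$ be the largest integer such that the derivatives of $Z$ with respect to the last $r$ components of $w$ are linearly independent on a subset of $S\times\mathcal W$ of positive measure. Then $r\le N<Q$. Write $w=(c,a,b)$, where $a=w^{Q-r}$ and $b\in\R^r$. If $r=0$, we regard $\R^0$ as one point of measure one.

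For each $J$, each component of $\psi^J_a(\xi)$ is a locally affine function of two variables outside a countable union of segments. Call a parameter value \emph{regular} if it lies in some $G_J$ and none of these segments, for any $J$, has that constant value of the parameter. Almost every value is regular.

By Fubini's theorem we can fix $c$, with regular entries, and remove a null set from $S$, so that:
\begin{itemize}
\item $\rank\partial_bZ=r$ on a set of $(s,a,b)$ of positive measure with $s\in S$;
\item for every $s\in S$, $\rank\partial_{(a,b)}Z\le r$ for almost every $(a,b)$.
\end{itemize}
From now on we omit $c$ from the arguments. Choose $(s_0,a_0,b_0)$ in the first of these sets, and an integer $J$, such that:
\begin{itemize}
\item $Z$ is differentiable there, and $s_0$ is a density point of $S$;
\item all entries of $w_0=(c,a_0,b_0)$ lie in $G_J$, and those of $b_0$ are density points of $G_J$;
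\item along \eqref{eq:rec} at $(s_0,w_0)$, the map $(\xi,a)\mapsto\psi^J_a(\xi)$ is affine near $(\xi_{l-1},w_0^l)$ for every $l$.
\end{itemize}
Almost every point of that set qualifies. Only the last condition needs comment. Fix $w$ with regular entries, and suppose every component of $\xi_{l-1}$ has a nonzero derivative at all but countably many $s\in S$, as is true for $l=1$. By regularity, the condition at stage $l$ excludes only countably many values of each component. A function takes a given value at only countably many points where its derivative is nonzero. So the condition holds for all but countably many $s\in S$. Since the slopes are nonzero, the hypothesis passes to $\xi_l$.

Choose a linear map $\pi:\R^N\to\R^r$ with $\pi\,\partial_bZ(s_0,a_0,b_0)=I$, and put
\[
Y(s,a,b)=b_0+\pi\bigl(Z(s,a,b)-Z(s_0,a_0,b_0)\bigr).
\]
Let $L\ge1$ be a Lipschitz constant for $Y$. For $\rho>0$, let $B$ and $B'$ be the closed balls about $b_0$ of radii $\rho$ and $\rho/2$, and let $A=[a_0-\rho^2,a_0+\rho^2]$. For small $\rho$, differentiability and density give
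\begin{gather}
|Y(s,a,b)-b|\le\rho/2,\label{eq:near}\\
2^nL^r\vol(B\setminus G_J^r)\le\tfrac12\vol B',\label{eq:bad}
\end{gather}
where \eqref{eq:near} holds for $|s-s_0|\le\rho^2$, $a\in A$ and $b\in B$.

\emph{Step 3: Producing all sign patterns.} The vector $\xi_{Q-r-1}$, on which $\psi_a$ acts, depends only on $s$. Apply Lemma~\ref{lem:flip} with $\delta=\rho^2$ to each $e\in\{\pm1\}^n$. There are finitely many choices, so we obtain values $a_e\in A$ and a set $S'\subset S\cap[s_0-\rho^2,s_0+\rho^2]$ of positive measure with the following property. For every $e$ and every $s\in S'$, the corresponding map $g_{j,a_e}$ has Jacobian $\diag(e)$ near $\xi_{Q-r-1}(s)$.

Let $s\in S'$ and $b\in B\cap G_J^r$. The recursion \eqref{eq:rec} for $(c,a_e,b)$ uses only the maps $\psi^J$, with this one map $g_{j,a_e}$ inserted. The latter moves each component by at most $\rho^2$. So all arguments of $\psi^J$ are within $O(\rho)$ of their values at $(s_0,w_0)$, and for small $\rho$ they lie in the neighbourhoods where $\psi^J$ is affine. Fix such a $\rho$. The chain rule gives
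\begin{equation}\label{eq:signs}
\partial_sX(s,a_e,b)=\chi'(s)\,De ,
\end{equation}
where $D$ is a diagonal matrix, independent of $s,b,e$, with $|D_{kk}|\ge\theta^Q\alpha^T$.

\emph{Step 4: Reaching the same model state.} Fix $s\in S'$. For each component $Z^k$, the Lipschitz map $(a,b)\mapsto(Y,Z^k)\in\R^{r+1}$ has rank at most $r$ almost everywhere. Its image is therefore null. By Fubini's theorem, for almost every $y\in B'$ the values of each $Z^k$ on the level set
\[
\{(a,b)\in A\times B:\ Y(s,a,b)=y\}
\]
contain no interval. For such $y$, $Z$ is constant on every connected subset of the level set.

By \eqref{eq:near}, $\Phi(a,b)=y+b-Y(s,a,b)$ takes values in $B$, and its fixed points form this level set. Browder's theorem now gives points $b_*,b_e\in B$ with $Y(s,a_0,b_*)=y$ and
\begin{equation}\label{eq:coincide}
Z(s,a_0,b_*)=Z(s,a_e,b_e)\quad\text{for all }e .
\end{equation}
By \eqref{eq:bad}, the $2^n$ sets $Y(s,a_e,B\setminus G_J^r)$ cover at most half of $B'$. For $y$ outside them, every $b_e$ lies in $G_J^r$.

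Let $\Omega$ be the set of pairs $p=(s,y)$ for which such points exist with all $b_e\in G_J^r$, and choose them for each $p$. Every section of $\Omega$ over $S'$ contains a set of measure at least $\frac12\vol B'$, so $\Omega$ is not null.

\emph{Step 5: Comparing derivatives.} Put $a_*=a_0$. For $\nu\in\{*\}\cup\{\pm1\}^n$ and $q=(s,b)$, define
\begin{gather*}
\mathsf Z_\nu(q)=Z(s,a_\nu,b),\qquad\mathsf X_\nu(q)=X(s,a_\nu,b),\\
\Pi_\nu(q)=(s,Y(s,a_\nu,b)).
\end{gather*}
For $p\in\Omega$, the point $q_\nu(p)=(s,b_\nu)$ satisfies $\Pi_\nu(q_\nu(p))=p$. Primes will denote derivatives. At almost every $q$,
\begin{equation}\label{eq:notatt}
|(\mathsf X_*^k)'h|\le\lambda\Gamma\,|\mathsf Z_*'h|\quad\text{for all }k\text{ and }h\in\R^{1+r}.
\end{equation}
Indeed, otherwise this would fail on a set of positive measure for one $k$ and one rational $h$. By Fubini's theorem it would then fail on a set of positive measure in a segment parallel to $h$, and $\lambda\Gamma$ would be attained.

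The maps $\Pi_\nu$ send null sets and critical points to null sets. After removing a null set from $\Omega$, we may therefore assume that, for every $p\in\Omega$, the maps $\mathsf Z_\nu,\mathsf X_\nu$ are differentiable at $q_\nu(p)$, the matrix $\Pi_\nu'$ is invertible there, and \eqref{eq:notatt} holds at $q_*(p)$.

By invertibility, for each $p$ there is an integer $C\ge1$ such that, for all $\nu$,
\[
|q-q_\nu(p)|\le C|\Pi_\nu(q)-p|\quad\text{if }|q-q_\nu(p)|\le1/C .
\]
Split $\Omega$ into countably many sets on which $C$ is constant and the range of each $q_\nu$ has diameter at most $1/C$. One of these sets, $\Omega'$, is not null, and every $q_\nu$ is Lipschitz on it.

Fix $p=(s,y)\in\Omega'$ that is a density point of the closure of $\Omega'$, and evaluate all derivatives at $q_\nu(p)$. As $\tilde p\to p$ in $\Omega'$,
\[
\mathsf Z_\nu(q_\nu(\tilde p))-\mathsf Z_\nu(q_\nu(p))=\mathsf Z_\nu'(\Pi_\nu')^{-1}(\tilde p-p)+o(|\tilde p-p|).
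\]
By \eqref{eq:coincide}, the left side does not depend on $\nu$. The directions of $\tilde p-p$ accumulate at every unit vector, so the matrices $\mathsf Z_\nu'(\Pi_\nu')^{-1}$ are all equal. In particular, for each $e$ there is an $h_e$ with
\[
\mathsf Z_*'h_e=\partial_s\mathsf Z_e=:\zeta_e .
\]
Together with \eqref{eq:coincide}, this gives
\[
\mathsf Z_*(q_*(p)+\delta h_e)-\mathsf Z_e(q_e(p)+(\delta,0))=o(\delta).
\]
By \eqref{eq:R1} the same is true of $\mathsf X$. Hence \eqref{eq:signs} yields
\begin{equation}\label{eq:transfer}
\mathsf X_*'h_e=\chi'(s)\,De .
\end{equation}

\emph{Step 6: The factor $\sqrt n$.} By \eqref{eq:notatt}, there are vectors $c_1,\ldots,c_n\in\R^N$ with $|c_k|\le\lambda\Gamma$ and $(\mathsf X_*^k)'h=c_k^\top\mathsf Z_*'h$ for all $h$. Multiply $c_k$ by the sign of $\chi'(s)D_{kk}$. Then \eqref{eq:transfer} gives, for every $e$,
\[
\Bigl(\sum_ke^kc_k\Bigr)^{\!\top}\zeta_e\ge n\,\theta^Q\alpha^T|\chi'(s)| .
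\]
The average of $|\sum_ke^kc_k|^2$ over all $e$ is $\sum_k|c_k|^2$. So some $e$ has $|\sum_ke^kc_k|\le\sqrt n\,\lambda\Gamma$. For this $e$, \eqref{eq:small} implies
\[
n\,\theta^Q\alpha^T|\chi'(s)|\le\sqrt n\,\lambda\Gamma|\zeta_e|<\sqrt n\,\lambda\bar\alpha^T|\chi'(s)| .
\]
By \eqref{eq:lambda} the two outer expressions are equal, a contradiction.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\mathcal O_\gamma$ be the set of all $f\in\Cc_\alpha$ with the property stated in part 1). For $f,f'\in\Cc_\alpha$, the solutions with a common input differ in the maximum norm by at most $(1-\alpha)^{-1}\sup|f-f'|_\infty$, where the supremum is over $\U$ and the bounded reachable set of $f$. Hence $\mathcal O_\gamma$ is open.

For density, put $T=\lceil\kappa\rceil-1$; there is nothing to prove unless $T\ge1$. Since $T<\kappa$, we can choose $\theta<1$ satisfying \eqref{eq:lambda}. Let $L\ge1$ be a Lipschitz constant of $f_\star$ in $u$ for the maximum norms.

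Given $f\in\Cc_\alpha$, let $\bar x$ be the fixed point of $f(\cdot,0)$. For $\rho\in(0,1)$ put $r=\rho/L$ and
\begin{align*}
\tilde f(x,u)&=\bar x+rf_\star\bigl((x-\bar x)/r,\ \min(u/\rho,\one)\bigr),\\
f'&=\max\bigl(f-3\rho\one,\ \min(\tilde f,\ f+3\rho\one)\bigr),
\end{align*}
with componentwise operations. These operations preserve \eqref{eq:class}, so $\tilde f,f'\in\Cc_\alpha$, and $|f'-f|_\infty\le3\rho$ everywhere.

Let $\mathcal K=\{x:|x-\bar x|_\infty\le r\}$. On $\mathcal K\times[0,\rho]^m$ we have $|f-\bar x|_\infty\le2\rho$ and $|\tilde f-\bar x|_\infty\le\alpha r\le\rho$. So $f'=\tilde f$ there, with values in the interior of $\mathcal K$. The unique fixed point of $f'(\cdot,0)$ is thus interior to $\mathcal K$, and the zero-input solution of $f'$ enters $\mathcal K$ at some time $t_0$. From then on, for inputs in $[0,\rho]^m$, the vector $(x_t-\bar x)/r$ follows $f_\star$ with input $u_t/\rho$.

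If $f'\notin\mathcal O_\gamma$, then Lemma~\ref{lem:limit} gives it a Euclidean realization $Z$ of dimension $N$. The maps $\omega\mapsto Z_{t_0+t}(0,\ldots,0,\rho\omega)/r$ are then a Euclidean realization of $f_\star$, contrary to Proposition~\ref{prop:key}. Letting $\rho\to0$ proves part 1).

For non-integer $\kappa>1$, apply part 1) with $N=m\lfloor\kappa\rfloor-1$. The lower bound in \eqref{eq:main} then holds on the intersection of the sets $\mathcal O_\gamma$, $\gamma=1,2,\ldots$. For $\kappa<1$ it is trivial. The upper bound is Theorem~\ref{thm:upper} with $K=\sqrt n$ and $k=\lceil\kappa\rceil$.

\subsection{Proof of Theorem~\ref{thm:star}}\label{app:star}
Put $d(x,x')=\sum_j|r_j(x)-r_j(x')|$. On the star this is a metric, every $\mu_{ij}^s$ is nonexpansive for it, and $|x-x'|\le\sqrt2\,d(x,x')$. Each $r_j$ is $4M$-Lipschitz and at most two terms of the sum are nonzero, so $d(x,x')\le8M|x-x'|$ on $\R^2$. Hence \eqref{eq:star} is contracting with overshoot $8\sqrt2M\le240N$.

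For parts 1) and 2), take coordinates in which $P=I$ and regard the model states as points of $\R^N$. A \emph{cluster} at time $t$ is a set of input histories whose system states are $\alpha^tp_j$ for distinct $j$. Its \emph{radius} is that of the smallest ball containing the corresponding model states. Using the constant maps $\mu_{ii}^{-1}$ (that is, $s=-1$) and \eqref{eq:diss}, we obtain a cluster at time 1 of size $6N$ and radius at most $\gamma$.

\emph{Enlarging a cluster.} Consider a cluster of size $\ell$, where $N<\ell\le M/2$, on legs $i_1,\ldots,i_\ell$. Choose distinct unoccupied legs $j_1,\ldots,j_\ell$. For $s\in[-1,1]^\ell$, use $\ell$ inputs, depending continuously on $s$, of which the $k$th applies $\mu_{i_kj_k}^{s^k}$. Let $\Phi(s)$ be the model state reached under these inputs from the \emph{centre} of the cluster's ball.

The union of the $N$-dimensional faces of $[-1,1]^\ell$ is $(N-1)$-connected and invariant under $s\mapsto-s$. It therefore receives a continuous odd map from the sphere $S^N$ \cite[Sec.~5.3]{matousek}. By the Borsuk--Ulam theorem, it contains a point $s$ with $\Phi(s)=\Phi(-s)$.

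At least $\ell-N$ components of $s$ equal $\pm1$. For each such $k$, the $k$th history, continued by $s$ and by $-s$, ends at $\alpha^{t+\ell}p_{i_k}$ and $\alpha^{t+\ell}p_{j_k}$ in some order. By \eqref{eq:diss}, all the resulting model states lie within the old radius of $\Phi(s)$. So in $\ell$ steps we obtain a cluster of size $2(\ell-N)$ and no larger radius.

\emph{Shrinking a cluster.} We claim that at least a third of any finite family of points in the unit ball of $\R^N$ lie in a ball of radius $\sqrt{1-\delta^2}$, where $\delta=1/(3\sqrt N)$.

Let $v$ be a uniformly random unit vector. For $N\ge3$ its first component has density at most $\sqrt{N/(2\pi)}$. So for each point $z$, the event $v^\top z\ge\delta|z|$ has probability at least $\frac12-\frac1{3\sqrt{2\pi}}>\frac13$. On this event,
\[
|z-\delta v|^2\le|z|^2-2\delta^2|z|+\delta^2\le1-\delta^2,
\]
by convexity in $|z|\in[0,1]$. Averaging over $v$ proves the claim.

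\emph{Iteration.} Two enlargements take the size from $6N$ to $10N$ to $18N$, in $16N$ steps. Shrinking returns it to $6N$ and multiplies the radius by at most $\exp(-1/(18N))$. After $k$ such rounds the time is $t=1+16Nk$.

Two system states of the cluster are then at least $\alpha^t/M$ apart. By \eqref{eq:diss}, the model outputs for a common input $u_t$ differ by at most twice the radius. So a REN that is $\varepsilon$-accurate up to time $t$ satisfies
\begin{equation}\label{eq:rounds}
\frac{\alpha^{1+16Nk}}{M}-2\varepsilon\le2\gamma\exp\Bigl(-\frac{k}{18N}\Bigr).
\end{equation}

For part 1), take $k=\lfloor(\tau-1)/(16N)\rfloor$ and $\varepsilon=1/(9M)$. Then $\alpha^t>1/3$, so the left side is at least $1/(9M)$. Also $k/(18N)\ge\tau/(288N^2)-0.02$, and $18M\exp(0.02)\le400N$. This gives the stated bound.

For part 2), if $\ord_1(f)\le N$ then \eqref{eq:rounds} holds with $\varepsilon=0$ for one $\gamma$ and all $k$. This forces $16N/\tau\ge1/(18N)$, that is, $\tau\le288N^2$.

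For part 3), use the state $z=(r_1(x),\ldots,r_M(x))$, which places the legs on orthogonal axes. Each $\mu_{ij}^s$ is nonexpansive for the Euclidean distance in $z$, and 1-Lipschitz in $s$. Thus $|\Delta z^+|\le\alpha|\Delta z|+4M^2|\Delta u|$ and $|\Delta y|\le2|\Delta z|$. By convexity,
\[
|\Delta z^+|^2\le\alpha|\Delta z|^2+\frac{16M^4}{1-\alpha}|\Delta u|^2 .
\]
Multiplying $z$ by $\sqrt{8/(1-\alpha)}$ gives \eqref{eq:static} with $\beta^2=(1+\alpha)/2$ and $\gamma_0=8\sqrt2M^2/(1-\alpha)$. Since $1/(1-\alpha)\le2\tau$, Lemma~\ref{lem:net} completes the proof.

\end{document}
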